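# Rough Wavefunction Flows: A Query Complexity Threshold at Half a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavefunction flows turn a flow model into a quantum algorithm that prepares the qsample $\sqrt{p_T}$ of its output. The known guarantee asks for about $d/2$ derivatives of $\sqrt{p_t}$ in dimension $d$, and takes more than $T^2$ steps. We determine how far both requirements can be lowered in the query model. Consider flows on a torus with bounded speed and no bound on the derivatives of the velocity. Suppose $\sigma$ derivatives of $\sqrt{p_t}$ are bounded in $L^2$, at the endpoints and on average over time, and let $\tau$ be the duration in natural units. At small constant error, for large $\tau$, and in the worst case over $d$, the number of velocity queries needed is $\Theta(\tau)$ for $\sigma=1$, $\widetilde\Theta(\tau^{\sigma/(2\sigma-1)})$ for $1/2<\sigma<1$, $2^{\Theta(\tau)}$ for $\sigma=1/2$, and infinite for $\sigma<1/2$. The lower bounds hold even for drawing one sample, and they square for classical algorithms. The threshold stays at $1/2$ for conservative fields with Lipschitz potentials, although our superlinear lower bounds for $\sigma\ge1/2$ use non-conservative fields that vary rapidly in time.

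## I. Introduction

A flow model generates data by moving a simple distribution $p_0$ along a learned velocity field until it becomes a complicated one, $p_T$. Layden, Sweke, Havlíček, Chowdhury and Neklyudov [1] observed that $\sqrt{p_t}$ then obeys a Schrödinger equation. Simulating it prepares a coherent encoding of $p_T$, or *qsample*, which is believed to be hard for general samplable distributions [2].

The reach of this idea depends on the regularity it needs. The algorithm of [1] requires $2(s+1)$ derivatives of $\sqrt{p_t}$, with $s\ge(d+7)/4$, and takes $O(d^6T^{2+2/s}/\epsilon^{1+2/s})$ steps. Running the query-optimal simulation method of [3] on the same grid lowers the time dependence to $T^{1+1/s}$, under the same smoothness assumption. Later work has explored tensor network and neural circuit implementations [4, 5].

We ask how little smoothness is enough, and what each amount costs. For velocity fields of bounded speed, one derivative of $\sqrt{p_t}$ already gives a query count linear in time, with no further dependence on $d$. As the number of derivatives $\sigma$ decreases, the optimal exponent of time is $\sigma/(2\sigma-1)$. At half a derivative the cost becomes exponential, and below that no bound exists. Our upper bounds count queries only; we do not analyze gate counts.

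A superlinear lower bound may be unexpected, since unitary evolution does not amplify errors in the state. It can, however, be very sensitive to the velocity. In our main construction, a tiny fine-scale compression repeatedly imprints faint ripples on a uniform density. A hierarchy of shear flows gathers these ripples into a macroscopic feature, while the density stays regular at every instant. Any algorithm must detect the compression, and we hide it in the bias of a coin.

## II. Background

### A. Wavefunction flows

Let $\mathbb T^d$ be a torus of edge length $L$. A *flow* consists of a smooth field $v_t(x)$ on $[0,T]\times\mathbb T^d$ and a smooth unit vector $\psi_0=\sqrt{p_0}$ in $L^2$. Here smoothness is qualitative, and implies no bounds. The density obeys $\partial_tp_t=-\nabla\cdot(p_tv_t)$, and $\psi_t=\sqrt{p_t}$ obeys [1]

$$
i\partial_t\psi_t=H[v_t]\psi_t,\qquad H[v]=\tfrac12(\hat p\cdot v+v\cdot\hat p),\qquad \hat p=-i\nabla .
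$$

We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean norms. For $0<\sigma\le1$, we measure smoothness by

$$
[\psi]_\sigma^2=\sum_j\big\||\hat p_j|^\sigma\psi\big\|^2 .
$$

Thus $4[\psi]_1^2$ is the Fisher information of $\psi^2$. The isotropic quantity $\||\hat p|^\sigma\psi\|^2$ lies between $d^{\sigma-1}[\psi]_\sigma^2$ and $[\psi]_\sigma^2$.

### B. The query problem

**Definition 1 (Regular flow).** A flow is *$\sigma$-regular* with parameters $v_{\max},\Lambda$ if $|v|\le v_{\max}$ and

$$
[\psi_0]_\sigma^2,\quad[\psi_T]_\sigma^2,\quad\frac1T\int_0^T[\psi_t]_\sigma^2\,dt\quad\le\ \Lambda^{2\sigma}.
$$

It is *uniformly* regular if $[\psi_t]_\sigma^2\le\Lambda^{2\sigma}$ for all $t$. We set $\tau=Tv_{\max}\Lambda$, which is invariant under rescaling space and time.

**Definition 2 (Velocity access).** A *query* is controlled on registers holding $(t,x)$, and applies to the remaining registers any unitary that depends on the flow only through $v_t(x)$. Operations independent of the flow are free.

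A query corresponds to computing $v_t(x)$, using it, and uncomputing it. We allow continuous registers and neglect rounding.

Let $Q_\sigma(\tau)$ be the number of queries needed to convert one copy of $\psi_0$ into $\psi_T$, with ancillas restored, to Euclidean error $1/20$. We take the worst case over $d$, $L$, and known parameters with $Tv_{\max}\Lambda\le\tau$. For fixed $\sigma$ and large $\tau$, Theorems 1–3 give

$$
Q_\sigma(\tau)=\begin{cases}\Theta(\tau)&\sigma=1,\\ \widetilde\Theta\big(\tau^{\sigma/(2\sigma-1)}\big)&1/2<\sigma<1,\\ 2^{\Theta(\tau)}&\sigma=1/2,\\ \infty&0<\sigma<1/2,\end{cases}
$$

where the tilde hides powers of $\log\tau$.

## III. Damping the continuity Hamiltonian

Our algorithm averages the velocity over a length $\ell$, obtaining a field $u_t$. In units where $v_{\max}=1$, it then simulates

$$
\partial_t\phi_t=-iH[u_t]\phi_t+\ell\nabla^2\phi_t,\qquad\phi_0=\psi_0. \tag{1}
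$$

The damping makes the squared error of order $T\ell^{2\sigma-1}$ when $\Lambda=1$. It also bounds $\int\|\nabla\phi_t\|^2dt$, which lets us simulate (1) with about $\sqrt{T/\ell}$ queries.

**Theorem 1 (Upper bound).** *Let $\tau\ge1$ and $0<\epsilon\le1$. For $\sigma$-regular flows with $1/2<\sigma\le1$,*

$$
K=\big\lceil(\tau/\epsilon^2)^{\sigma/(2\sigma-1)}\big\rceil
$$

*queries convert $\psi_0$ into $\psi_T$ with error $C\epsilon$, where $C$ is an absolute constant. This remains true if the queries are answered by any smooth field $\tilde v$ with $|\tilde v|\le v_{\max}$ and*

$$
\frac1T\int_0^T\mathbb E_{x\sim p_t}|\tilde v_t(x)-v_t(x)|^2\,dt\le(v_{\max}/K)^2. \tag{2}
$$

*For $\sigma=1/2$, error $C\epsilon$ is achieved with $2^{O(\tau/\epsilon^2)}$ queries to $v$.*

*Proof.* See Appendix A. ∎

## IV. Lower bounds

Throughout this section, constants may depend on $\sigma$. Measuring a qsample gives a sample, so lower bounds for sampling also apply to $Q_\sigma$.

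### A. General case

**Theorem 2 (Lower bounds from a cascade).** *Consider drawing one sample within total variation distance $1/20$ of $p_T$, for $\sigma$-regular flows with $L=1$, $p_0=1$ and $1/3\le p_t\le2$. In each row below, this takes $\Omega(B)$ quantum queries and $\Omega(B^2)$ classical queries.*

| | $\sigma$ | $d$ | $\tau$ | $B$ | Regularity |
|---|---|---|---|---|---|
| (a) | $1$ | $1$ | any large value | $\tau$ | uniform |
| (b) | $(1/2,1)$ | $O(\log\log\tau)$ | any large value | $\tau^{\sigma/(2\sigma-1)}/(\log\tau)^{O(1)}$ | uniform |
| (c) | $1/2$ | any $d\ge2$ | $O(d)$ | $2^d$ | time-averaged |
| (d) | $1/2$ | any $d\ge2$ | $2^{O(d)}$ | $2^{d^2}$ | uniform |
| (e) | $(0,1/2)$ | any $d\ge2$ | $O(1)$ | $2^d$ | uniform |

*Each row also contains two flows whose velocities differ everywhere by $O(v_{\max}/B)$, and whose final densities are more than $0.15$ apart in total variation.*

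*Proof.* See Appendix B. ∎

By Theorem 1 and rows (d) and (e), $\mathrm{poly}(d,\tau)$ queries suffice exactly when $\sigma>1/2$, under either notion of regularity.

### B. Special case: conservative velocity fields

The algorithm of [1] assumes $v_t=\nabla V_t$, and its cost depends on bounds for $V_t$ and $\partial_tV_t$. These restrictions do not lower the threshold.

**Theorem 3 (Conservative flows below the threshold).** *Fix $0<\sigma<1/2$. Consider sampling $p_T$ within total variation distance $1/3$, for $\sigma$-regular flows with $v_t=\nabla V_t$. A query may use $V$ and all its derivatives at $(t,x)$.*

*(a) For $d=2$, no finite number of queries suffices, even when $L,T,\Lambda,|V|,|\nabla V|$ and $|\partial_tV|$ are bounded by a suitable constant.*

*(b) For uniformly regular flows with these quantities bounded by a suitable polynomial in $d$, $2^{\Omega(d)}$ queries are needed.*

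*Proof.* See Appendix C. ∎

### C. Context

The exponent $1/2$ is familiar from turbulence. Obukhov–Corrsin theory predicts that a $C^\alpha$ incompressible flow can dissipate a $C^\sigma$ scalar anomalously only if $\alpha+2\sigma\le1$. Rigorous bounds and examples appear in [6–8], and [9] studies well-posedness thresholds for transport. What we add is the query complexity on both sides of the threshold and at it, with no assumption on $\nabla\cdot v$. We know of no earlier superlinear query lower bound for wavefunction flows under regularity assumptions of this kind.

Several ingredients are borrowed. The upper bound adapts the commutator estimate of Constantin, E and Titi [10] and the renormalization idea of DiPerna and Lions [11]. At the endpoint we sum over dyadic scales, as in [12]. The simulation step is the catalyst argument of Belovs and Yolcu [13], which builds on [14] and is related to the method of [3]. The cascade draws on iterated shear dispersion [15], sawtooth shears [8], and transport with a small defect [16]. The query arguments use the polynomial method [17, 18] and the parity reduction of [19]. The idea of a flow that computes faster by shrinking appears in [20].

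Other quantum lower bounds for differential equations exploit non-unitary or nonlinear dynamics [21, 22]. The classical bounds for diffusion sampling in [23–25] concern Gaussian smoothing paths and their dependence on $d$.

## V. Applications to flow models

**Sampling.** For $1/2<\sigma\le1$, Theorems 1 and 2 give a quantum query speedup for drawing a single ordinary sample from a regular flow. The speedup is at least quadratic, up to logarithms. With bounded Fisher information, $O(\tau)$ quantum queries suffice and $\Omega(\tau^2)$ classical queries are necessary. This gives a polynomial, black-box form of the sampling hardness raised in Question 1 of [1].

**Training accuracy.** The left side of (2) is the flow matching loss. Theorem 1 therefore needs regularity only for the ground truth path, and none for the path generated by the learned field. At constant error it tolerates a relative root-mean-square velocity error of order $\tau^{-\sigma/(2\sigma-1)}$. This tolerance is optimal up to logarithms, even with unlimited queries, because one learned field can approximate both flows in the last sentence of Theorem 2.

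## VI. Conclusion

For flows of bounded speed, the smoothness needed to prepare a qsample with polynomially many queries can be lowered from about $d/2$ derivatives to any amount above one half, and no further. Above that threshold we have found the optimal power of the evolution time. Two questions remain.

**Question 1 (Conservative exponents).** What is the optimal dependence on $\tau$ for conservative fields with $1/2\le\sigma<1$? Theorem 1 applies to them, but our cascade uses shears.

**Question 2 (Gates and precision).** Can Theorem 1 be realized with a comparable number of elementary gates, and what is the optimal dependence on $\epsilon$ for this class of flows?

## References

1. D. Layden, R. Sweke, V. Havlíček, A. Chowdhury and K. Neklyudov, *Wavefunction flows: efficient quantum simulation of continuous flow models*, arXiv:2510.08462.
2. D. Aharonov and A. Ta-Shma, *Adiabatic quantum state generation and statistical zero knowledge*, STOC (2003).
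3. B. Chen, M. Gao, X. Wang and S. Zhou, *Time-dependent Hamiltonian simulation with optimal query complexity*, arXiv:2608.06094.
4. N. X. Kodama et al., *Scalable quantum simulation of continuous-time generative models via tensor networks*, arXiv:2608.21700.
5. R. Che and L. af Klinteberg, *An efficient quantum circuit for flow model execution using quantum neural networks*, arXiv:2610.11537.
6. T. Drivas, T. Elgindi, G. Iyer and I.-J. Jeong, *Anomalous dissipation in passive scalar transport*, Arch. Ration. Mech. Anal. (2022).
7. M. Colombo, G. Crippa and M. Sorella, *Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence*, Ann. PDE (2023).
8. T. Elgindi and K. Liss, *Norm growth, non-uniqueness, and anomalous dissipation in passive scalars*, Arch. Ration. Mech. Anal. (2024).
9. L. Huysmans, *The sharp well-posedness threshold for transport and applications to fluid equations*, arXiv:2612.05928.
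10. P. Constantin, W. E and E. Titi, *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Commun. Math. Phys. (1994).
11. R. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. (1989).
12. A. Cheskidov, P. Constantin, S. Friedlander and R. Shvydkoy, *Energy conservation and Onsager's conjecture for the Euler equations*, Nonlinearity (2008).
13. A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.
14. T. Lee, R. Mittal, B. Reichardt, R. Špalek and M. Szegedy, *Quantum query complexity of state conversion*, FOCS (2011).
15. S. Armstrong and V. Vicol, *Anomalous diffusion by fractal homogenization*, Ann. PDE (2025).
16. S. Modena and L. Székelyhidi, *Non-uniqueness for the transport equation with Sobolev vector fields*, Ann. PDE (2018).
17. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM (2001).
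18. A. Nayak and F. Wu, *The quantum query complexity of approximating the median and related statistics*, STOC (1999).
19. D. Berry, G. Ahokas, R. Cleve and B. Sanders, *Efficient quantum algorithms for simulating sparse Hamiltonians*, Commun. Math. Phys. (2007).
20. T. Tao, *Finite time blowup for an averaged three-dimensional Navier–Stokes equation*, J. Amer. Math. Soc. (2016).
21. D. An, J.-P. Liu, D. Wang and Q. Zhao, *Quantum differential equation solvers: limitations and fast-forwarding*, arXiv:2211.05246.
22. A. Ameri, J. Carolan, A. Childs and H. Krovi, *Quantum lower bounds for simulating fluid dynamics*, arXiv:2603.12161.
23. Z. Xun and E. Price, *Query lower bounds for diffusion sampling*, arXiv:2604.10857.
24. S. Wang and X. Zhang, *Score accuracy and the query complexity of diffusion sampling*, arXiv:2612.27482.
25. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang, *Settling the query complexity of diffusion model sampling*, arXiv:2612.31494.

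## Appendix A: Simulation details

Rescale so that $v_{\max}=\Lambda=1$ and $T=\tau$. Let $\tilde v$ be the queried field, and fix $0<\ell\le1$. In this appendix $C$ denotes absolute constants.

Let $Z\in\mathbb R^d$ have independent coordinates with density $e^{-|z|}/2$, and write $\bar h(y)=\mathbb E\,h(y+\ell Z)$. Define

$$
\Psi=\sqrt{\bar p}>0,\qquad u=\overline{\tilde v},\qquad e=\overline{pv}/\bar p-u .
$$

Averaging the continuity equation shows that $i\partial_t\Psi=H[u+e]\Psi$. The errors will be controlled by

$$
\Omega_t=\sum_j\langle\psi_t|\min(1,\ell^2\hat p_j^2)|\psi_t\rangle,\qquad
\mathcal E=\Omega_0+\Omega_T+\frac1\ell\int_0^T\!\Big(\Omega_t+\|(v_t-\tilde v_t)\psi_t\|^2\Big)dt .
$$

### 1. Smoothing the density

**Lemma A1.** *At each time,*

$$
\|\Psi-\psi\|+\ell\|\nabla\Psi\|+\|e\Psi\|\le C\sqrt\Omega+\|(v-\tilde v)\psi\|.
$$

*Proof.* Fix $y$. The random variable $f=\psi(y+\ell Z)\ge0$ has mean $m=\bar\psi(y)$ and variance $s^2=\Psi^2-m^2$. By Cauchy–Schwarz,

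$$
\mathbb E|f^2-\Psi^2|\le\sqrt{\mathbb E(f-\Psi)^2\,\mathbb E(f+\Psi)^2}=2s\Psi. \tag{A1}
$$

Averaging is the Fourier multiplier $G=\prod_jG_j$, where $G_j=(1+\ell^2\hat p_j^2)^{-1}$. Hence

$$
\|s\|^2=\langle\psi|1-G^2|\psi\rangle\le\sum_j\langle\psi|1-G_j^2|\psi\rangle\le2\Omega. \tag{A2}
$$

Since $|\Psi-m|\le s$ and $(1-G)^2\le1-G^2$, we get $\|\Psi-\psi\|\le2\|s\|$.

Next, with the velocities evaluated at $y+\ell Z$,

$$
\Psi^2e=\mathbb E[(f^2-\Psi^2)\tilde v]+\mathbb E[f^2(v-\tilde v)].
$$

By (A1) and Cauchy–Schwarz, $|e\Psi|\le2s+(\mathbb E f^2|v-\tilde v|^2)^{1/2}$. Thus $\|e\Psi\|\le2\|s\|+\|(v-\tilde v)\psi\|$.

Finally, let $q_j$ and $s_j^2$ be the second moment and variance obtained by averaging in coordinate $j$ only. Integration by parts and the argument for (A1) give

$$
\ell\,|\partial_{y_j}q_j|=\big|\mathbb E[p(y+\ell Z_j\mathbf e_j)\operatorname{sign}Z_j]\big|\le2s_j\sqrt{q_j}.
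$$

Average over the other coordinates, denoting this by $\mathbb E'$. Cauchy–Schwarz gives $\ell|\partial_{y_j}\bar p|\le2\Psi(\mathbb E's_j^2)^{1/2}$. Therefore $\ell^2\|\partial_{y_j}\Psi\|^2\le\|s_j\|^2=\langle\psi|1-G_j^2|\psi\rangle$. Sum over $j$ and use (A2). ∎

### 2. Bounding the damped evolution

**Lemma A2.** *The solution of (1) satisfies*

$$
\|\phi_T-\psi_T\|^2+\ell\int_0^T\|\nabla\phi_t\|^2dt\le C\mathcal E.
$$

*Proof.* Equation (1) is the real parabolic equation

$$
\partial_t\phi=-u\cdot\nabla\phi-\tfrac12(\nabla\cdot u)\phi+\ell\nabla^2\phi,
$$

so $\phi$ is smooth and nonnegative. We compare it with $\Psi$ using

$$
F(\phi,\Psi)=\phi^2-5\Psi^2+\frac{8\Psi^3}{\Psi+\phi}=(1+2\eta)(\phi-\Psi)^2,\qquad\eta=\frac{\Psi}{\Psi+\phi}\in(0,1].
$$

Direct differentiation gives

$$
F_\Psi=(-10+24\eta-8\eta^2)\Psi,\qquad F_{\phi\phi}=2+16\eta^3 .
$$

All second derivatives of $F$ are polynomials in $\eta$, and hence bounded. We use $F$ in place of $(\phi-\Psi)^2$ because $|F_\Psi|\le10\Psi$.

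As $F$ is homogeneous of degree two, the terms of $\partial_tF$ containing $u$ sum to $-\nabla\cdot(uF)$, which integrates to zero. Integrating the other terms by parts,

$$
\begin{aligned}
\frac d{dt}\int F&=-\ell\int\nabla F_\phi\cdot\nabla\phi+\frac12\int e\cdot(\Psi\nabla F_\Psi-F_\Psi\nabla\Psi)\\
&\le-2\ell\|\nabla\phi\|^2+C\ell\|\nabla\Psi\|\|\nabla\phi\|+C\|e\Psi\|\big(\|\nabla\phi\|+\|\nabla\Psi\|\big)\\
&\le-\ell\|\nabla\phi\|^2+C\ell\|\nabla\Psi\|^2+C\|e\Psi\|^2/\ell .
\end{aligned}
$$

Integrate in time and use $(\phi-\Psi)^2\le F\le3(\phi-\Psi)^2$. Lemma A1 bounds the integrand on the right, as well as $\|\Psi-\psi\|$ at both endpoints. ∎

### 3. Counting queries

**Lemma A3.** *For any integer $K\ge\sqrt{T/\ell}/\epsilon$, there is a $K$-query algorithm that converts $\psi_0$ into $\psi_T$ with squared error at most $C(\epsilon^2+\mathcal E)$.*

*Proof.* Let $\mathcal K$ be the space of square-integrable functions of $(y,Z)$ with values in $\mathbb C^2\otimes(\mathbb C\oplus\mathbb C^d)$, where $Z$ carries its probability measure. On this space define the multiplication operator

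$$
O_t=\begin{pmatrix}M&\sqrt{1-M^2}\\ \sqrt{1-M^2}&-M\end{pmatrix},\qquad
M=\begin{pmatrix}0&\tilde v_t(y+\ell Z)^{\top}\\ \tilde v_t(y+\ell Z)&0\end{pmatrix}.
$$

It is Hermitian and unitary, because $|\tilde v|\le1$. With $c=\epsilon/\sqrt{T\ell}$, define

$$
A\phi=2^{-1/2}\,|0\rangle\otimes\big(c^{1/2}\phi,\ c^{-1/2}\hat p\phi\big),
$$

which is constant in $Z$. Then $A$ is independent of the flow, and $A^\dagger O_tA=H[u_t]$.

Set

$$
a_t=\frac{1+iO_t}{\sqrt2}A\phi_t,\qquad b_t=\frac{1-iO_t}{\sqrt2}A\phi_t=-iO_ta_t,\qquad g_t=\sqrt{2\ell}\,\nabla\phi_t .
$$

Regard $a,b,g$ as square-integrable functions of $t$. One query maps $a$ to $b$. For any two instances, one marked with primes,

$$
\frac d{dt}\langle\phi_t|\phi_t'\rangle=i\langle A\phi_t|O_t-O_t'|A\phi_t'\rangle-\langle g_t|g_t'\rangle=\langle b_t|b_t'\rangle-\langle a_t|a_t'\rangle-\langle g_t|g_t'\rangle .
$$

Integrating shows that the map

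$$
(\phi_0\oplus0)\oplus b\ \longmapsto\ (\phi_T\oplus g)\oplus a
$$

preserves inner products between all instances. After padding the space, it therefore extends to a unitary $W$ independent of the instance.

Take $K$ copies of the bracketed summand, labelled by $k$, and one shared copy of the last summand. In round $k$, apply $-iO$ to the shared summand, and then apply $W$ to it together with copy $k$. With $|+\rangle=K^{-1/2}\sum_k|k\rangle$, these $K$ rounds implement

$$
|+\rangle(\phi_0\oplus0)\ \oplus\ a/\sqrt K\ \longmapsto\ |+\rangle(\phi_T\oplus g)\ \oplus\ a/\sqrt K .
$$

Run this circuit without the term $a/\sqrt K$. By unitarity, its output is within

$$
2\|a\|/\sqrt K+\|g\|+\|\phi_T-\psi_T\|
$$

of $|+\rangle\psi_T$. Lemma A2 bounds the last two terms by $C\sqrt{\mathcal E}$. Since $\|\phi_t\|\le1$, it also gives

$$
\|a\|^2=\int_0^T\|A\phi_t\|^2dt\le\frac12\Big(cT+\frac{C\mathcal E}{c\ell}\Big)\le\frac K2\big(\epsilon^2+C\mathcal E\big).
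$$

Unpreparing $|+\rangle$ restores the ancillas. ∎

*Proof of Theorem 1.* For $\sigma>1/2$, take $\ell=(\epsilon^2/T)^{1/(2\sigma-1)}$. Then $\sqrt{T/\ell}/\epsilon=\ell^{-\sigma}\le K$. We have $\Omega_t\le\ell^{2\sigma}[\psi_t]_\sigma^2$, so regularity and (2) give $\mathcal E\le4T\ell^{2\sigma-1}=4\epsilon^2$. Apply Lemma A3.

For $\sigma=1/2$, consider $\ell=2^{-i}$ for $1\le i\le J=\lceil T/\epsilon^2\rceil$. For every real $k$,

$$
\sum_i2^i\min(1,4^{-i}k^2)\le4|k|.
$$

The $J$ values of $\mathcal E$ therefore sum to at most $4(T+2)$, and their average is at most $12\epsilon^2$. Run the $J$ algorithms controlled on a uniform superposition of $i$, all with $K=\lceil\sqrt{2^JT}/\epsilon\rceil$. The squared error is the average of their squared errors. Finally, unprepare the control. ∎

## Appendix B: Cascade details

Work on the unit torus with coordinates $x_0,\dots,x_{d-1}$. Fix powers of two $1=a_0\ge a_1\ge\dots\ge a_d$ and positive integers $k_0=1,k_1,\dots,k_{d-1}$. Write $\xi_j=k_jx_j$ and $\partial_j=\partial/\partial\xi_j$.

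All densities below are $1$-periodic in each $\xi_j$. If such a density satisfies $p\ge1/2$, then Parseval's identity and $|\partial_j\sqrt p|\le|\partial_jp|$ give

$$
[\sqrt p]_\sigma^2\le\Phi(p):=\sum_jk_j^{2\sigma}\|\partial_jp\|^2. \tag{B1}
$$

We will also use

$$
(\sin y/y)^2\le(1+y^2/3)^{-1}. \tag{B2}
$$

For $|y|<\pi$ this follows from the Laurent series of $1/\sin^2y$, whose coefficients are nonnegative. For $|y|\ge\pi$ it follows from $\sin^2y\le1$.

### 1. Constructing the cascade

We first build the flow backwards, so that it erases the profile $p^\star=1+\frac12\cos2\pi x_0$.

**Lemma B1.** *There is a path from $p^\star$ to $1$, Lipschitz in $(t,x)$, that solves the continuity equation with velocity $u+w$, where*

$$
\nabla\cdot u=0,\quad|u|\le1,\quad|w|\le a_d,\quad\tfrac12\le p_t\le\tfrac32,\quad|\partial_jp_t|\le\pi a_j .
$$

*Its duration and regularity satisfy*

$$
T\le16\sum_{j<d}\frac{24^j}{a_ja_{j+1}k_j},\qquad\Phi(p_t)\le\pi^2\sum_{j<d}a_j^2k_j^{2\sigma}. \tag{B3}
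$$

*Proof.* We define procedures $\mathsf E_j$ recursively. The input of $\mathsf E_j$ is a density that depends only on $\xi_0,\dots,\xi_j$ and has $|\partial_jp|\le\pi a_j$. The output is its average over $\xi_j$. The required path is one call of $\mathsf E_0$. Put $\theta_j=a_{j+1}/(2a_j)$.

*The last level, $j=d-1$.* Interpolate linearly from the input $p$ to its average $\langle p\rangle$, in time $h=8/(\theta_jk_j)$. This is achieved by the periodic flux

$$
p_tw_t=\frac{\mathbf e_j}{k_jh}\int_0^{\xi_j}\big(p-\langle p\rangle\big)\,d\xi .
$$

Since $|p-\langle p\rangle|\le\pi a_j$ and $p_t\ge1/2$, we have $|w|\le2\pi a_j/(k_jh)\le a_d$. Here $u=0$. At all other times $w=0$.

*The other levels.* Let $\operatorname{tri}(\xi)=2\operatorname{dist}(\xi,\mathbb Z)$. A *step of width $\theta$* applies the shear $u=\operatorname{tri}(\xi_{j+1})\mathbf e_j$ for time $\theta/k_j$, and then calls $\mathsf E_{j+1}$. The shear produces

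$$
p\big(\xi_0,\dots,\xi_{j-1},\ \xi_j-\theta\operatorname{tri}(\xi_{j+1})\big).
$$

Because $\operatorname{tri}$ is uniformly distributed on $[0,1]$, the whole step convolves $p$ in $\xi_j$ with the uniform law on $[0,\theta]$.

The procedure $\mathsf E_j$ runs through the widths $\theta=\theta_j,2\theta_j,4\theta_j,\dots,1$, and performs $4/\theta^2$ steps at each. A step of width $1$ averages exactly, so the output is correct.

*Derivative bounds.* Let $\rho$ be the $m$-fold convolution of the uniform law on $[0,\theta]$, wrapped on the circle. By (B2) and Bernoulli's inequality,

$$
\|\rho-1\|_{L^1}^2\le\sum_{n\ne0}\Big(\frac{\sin\pi n\theta}{\pi n\theta}\Big)^{2m}\le\sum_{n\ne0}\frac3{m\pi^2n^2\theta^2}=\frac1{m\theta^2}.
$$

Since $\partial_jp$ has mean zero in $\xi_j$, the $4/\theta^2$ steps at one width halve its supremum. During the steps of width $\theta$ we therefore have $|\partial_jp|\le\pi a_j\theta_j/\theta$. The shear then gives

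$$
|\partial_{j+1}p|\le2\theta\cdot\pi a_j\theta_j/\theta=\pi a_{j+1},
$$

which is the input condition of $\mathsf E_{j+1}$.

Every operation inside a call of $\mathsf E_j$ commutes with translations of $\xi_j$ and is a contraction on $L^\infty$ and $L^2$. Neither norm of $\partial_jp$ can thus exceed its value at the start of the call. Outside these calls and the shears just before them, $\partial_jp=0$. Hence $|\partial_jp_t|\le\pi a_j$ at all times. Shears and averages also preserve the range $[1/2,3/2]$.

*Duration.* One call of $\mathsf E_j$ makes at most $6\theta_j^{-2}=24(a_j/a_{j+1})^2$ subcalls. There are therefore at most $24^j/a_j^2$ calls of $\mathsf E_j$ in total. Excluding subcalls, each lasts at most $8/(\theta_jk_j)=16a_j/(a_{j+1}k_j)$. This proves (B3). ∎

The factor $24^j$ is too wasteful for a sharp bound at $\sigma=1/2$. We remove it by using the fact that shears conserve the $L^2$ norm.

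**Lemma B2.** *If $\sigma=1/2$, $a_j=2^{-j}$ and $k_j=200^j$, then $T\le64$ and $\int_0^T\Phi(p_t)\,dt=O(d)$.*

*Proof.* Here $\theta_j=1/4$. A call above the last level makes $84$ steps of total width $28$, and a call at the last level lasts $32/k_j$. As $28+84\cdot64/200<64$, induction shows that every call of $\mathsf E_j$ lasts at most $64/k_j$.

Let $D_j$ be the sum of $\|\partial_jp\|^2$ over the inputs of all calls of $\mathsf E_j$. Consider one such input, $p=\sum_nc_n(\xi_0,\dots,\xi_{j-1})e^{2\pi in\xi_j}$, with $j<d-1$. Fix $n\ne0$. Let $y_i$ be $\pi n$ times the width of step $i$, and put $P_i=\prod_{l<i}(\sin y_l/y_l)^2$.

At the input of subcall $i$, this mode contributes $16y_i^2P_i\|c_n\|^2$ to $\|\partial_{j+1}p\|^2$. Widths at most double from step to step, so (B2) gives

$$
y_{i+1}^2P_{i+1}\le4y_i^2P_{i+1}\le12(P_i-P_{i+1}).
$$

The terms with $i\ge2$ telescope, and the first step has width $1/4$. This call therefore contributes at most

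$$
\tfrac14\|\partial_jp\|^2+192\sum_{n\ne0}\|c_n\|^2
$$

to $D_{j+1}$.

The last sum is exactly the decrease of $\|p\|^2$ during the call. Between calls of $\mathsf E_j$ only shears act, so these decreases total $\|p^\star\|^2-1=1/8$. Hence $D_{j+1}\le D_j/4+24$. Since $D_0=\pi^2/2$, every $D_j$ is at most $32$.

The shear just before a call of $\mathsf E_j$ lasts at most $200/k_j$. During it, $\|\partial_jp\|$ grows linearly to its value at the input of the call. Consequently

$$
k_j\int_0^T\|\partial_jp_t\|^2dt\le(64+200)D_j .
$$

Summing over $j$ completes the proof. ∎

### 2. Hiding the weak field

**Lemma B3.** *Take a path from Lemma B1 with $a_d\le1/4$. Suppose $\Lambda^{2\sigma}$ exceeds both $\Phi(p^\star)$ and the time average of $\Phi(p_t)$. Then the conclusions of Theorem 2 hold with $B=1/a_d$ and $\tau\le6T\Lambda$. If $\Lambda^{2\sigma}>\sup_t\Phi(p_t)$, they hold for uniformly regular flows.*

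*Proof.* Reverse time, negating $u$ and $w$. Starting from $p_0=1$, the field $u+w$ now produces $p^\star$, whereas $u$ alone leaves the density uniform.

*Smoothing.* Extend the path to be constant beyond its endpoints, with zero velocity. Mollify in $(t,x)$ at a small scale $\delta$, and enlarge the time interval by $\delta$ at each end. The mollified density $p^\delta$ has velocity $u^\delta+w'$, where

$$
w'=\frac{(pw)^\delta+(pu)^\delta-p^\delta u^\delta}{p^\delta}.
$$

Since $p$ is Lipschitz and $u$ is bounded, $|w'|\le a_d+O(\delta)$. For small $\delta$ this is at most $\beta:=2a_d$. The field $u^\delta$ is divergence-free. The bounds on $\Phi$ persist, because $\Phi$ is convex and translation invariant.

Rename these smooth fields $u$ and $w$. By (B1), both $u$ and $u+w$ define regular flows. At their endpoints, the event $S=\{\cos2\pi x_0>0\}$ has probabilities $1/2$ and $1/2+1/(2\pi)-O(\delta)>0.655$. These are the two flows in the last sentence of Theorem 2.

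*Encoding a coin.* Divide time into $N$ equal slots, and let $i(t)$ be the slot containing $t$. On each slot, let $\kappa(t)\in[0,2]$ be a smooth bump of mean one that vanishes near the ends. For $z\in\{\pm1\}^N$ define

$$
v^z_t=u_t+\kappa(t)z_{i(t)}w_t/\beta .
$$

This field is smooth, and $|v^z|\le3$.

Draw the $z_i$ independently with mean $\mu$. By Kolmogorov's maximal inequality,

$$
\sup_t\Big|\int_0^t\big(\kappa(t')z_{i(t')}-\mu\big)\,dt'\Big|\to0
$$

in probability as $N\to\infty$. Integration by parts and Grönwall's inequality then show that the trajectories of $v^z$ converge uniformly to those of $u+\mu w/\beta$. The same argument applies to the variational equations for their spatial derivatives. The densities therefore converge in $C^1(\mathbb T^d)$, uniformly in time.

Thus for $\mu\in\{0,\beta\}$, with probability $1-o(1)$, the flow $v^z$ meets all the promises and ends within $o(1)$ of the corresponding endpoint above. Let $P(\mu)$ be the probability that a correct sampler outputs a point of $S$. For large $N$,

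$$
P(\beta)-P(0)\ge0.05 .
$$

*Counting queries.* On each slot a query depends on one bit, so its unitary is an affine function of $z$. After $Q$ queries, $P(\mu)$ is therefore a polynomial of degree at most $2Q$, bounded by one on $[-1,1]$. Bernstein's inequality gives $|P'(\mu)|\le2Q/\sqrt{1-\mu^2}$. As $\beta\le1/2$, we obtain $Q=\Omega(1/\beta)$.

A classical query reveals at most one new bit. The relative entropy between the transcripts for $\mu=0$ and $\mu=\beta$ is thus $O(Q\beta^2)$. Pinsker's inequality gives $Q=\Omega(1/\beta^2)$. ∎

*Proof of Theorem 2.* In each case we choose parameters and apply Lemma B3.

(a) Take $d=1$. By (B3), $T\le16/a_1$ and $\Lambda=O(1)$, so $B=1/a_1=\Omega(\tau)$.

(b) Put $r=1/\sigma-1\in(0,1)$. For a large integer $n$, define

$$
b_j=n\,\frac{1-r^j}{1-r},\qquad a_j=2^{-\lfloor b_j\rfloor},\qquad k_j=\lceil a_j^{-1/\sigma}\rceil .
$$

Since $b_{j+1}=n+rb_j$,

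$$
a_j^2k_j^{2\sigma}\le4,\qquad\frac1{a_ja_{j+1}k_j}\le\frac{a_j^r}{a_{j+1}}\le2^{n+1}.
$$

Choose the least $d$ with $nr^d\le1$, so that $d=O(\log n)$. By (B3), $T=O(24^d2^n)$ and $\Lambda^{2\sigma}=O(d)$. Hence $6T\Lambda\le2^nn^{O(1)}$, while

$$
1/a_d=\Omega\big(2^{n/(1-r)}\big)=\Omega\big(2^{n\sigma/(2\sigma-1)}\big).
$$

Take the largest $n$ allowed by the given $\tau$.

(c) Lemma B2 gives $T\Lambda=O(d)$ and $1/a_d=2^d$.

(d) Take $a_j=2^{-jd}$ and $k_j=a_j^{-2}$. By (B3), $T=2^{O(d)}$ and $\Lambda=O(d)$, while $1/a_d=2^{d^2}$.

(e) Fix $\sigma<\sigma'<1/2$, and a power of two $\lambda$ with $\lambda^{1/\sigma'-2}\ge48$. Take $a_j=\lambda^{-j}$ and $k_j=\lceil\lambda^{j/\sigma'}\rceil$. Both sums in (B3) are bounded by convergent geometric series, independently of $d$, and $1/a_d\ge2^d$. ∎

## Appendix C: Proof of Theorem 3

(a) Take $L=4$, with coordinates centered at the origin. Let $\chi\ge0$ be a smooth unit vector in $L^2(\mathbb R^2)$, supported in the disc of radius $1/4$. Let $\zeta$ be a smooth radial cutoff, equal to $1$ within radius $1/3$ and to $0$ beyond radius $1/2$. Given functions $r(t)\in(0,1]$ and $\vartheta(t)$, set $c=r(\cos\vartheta,\sin\vartheta)$ and

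$$
\psi_t(x)=\frac1r\,\chi\Big(\frac{x-c}r\Big),\qquad
V_t(x)=\sum_\pm\zeta\Big(\frac{x\mp c}r\Big)\Big[\pm\dot c\cdot(x\mp c)+\frac{\dot r}{2r}|x\mp c|^2\Big].
$$

On the support of $\psi_t$ we have $\nabla V_t=\dot c+(\dot r/r)(x-c)$, so this is a conservative flow. The potential is unchanged when $\vartheta$ is shifted by $\pi$.

Given $z\in\{0,1\}^n$, choose $\ell=2^{-b}$ with $b\ge1$ and $n\ell^{1-2\sigma}\le1$. Start from $r=1$ and $\vartheta=0$, and proceed as follows.

1. For $j=0,\dots,b-1$, halve $r$ in time $2^{-j}$.
2. For $i=1,\dots,n$, increase $\vartheta$ by $\pi z_i$ in time $\ell$.
3. Reverse the changes of $r$ from the first phase.

Use fixed smooth time profiles that are constant near their ends. Each stage then has potential $\lambda U(t/\lambda,x/\lambda)$, up to a time shift, where $\lambda\le1$ and $U$ belongs to a fixed finite set. Hence $V$, $\nabla V$ and $\partial_tV$ are bounded independently of $n$.

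We also have $2\le T\le5$ and $[\psi_t]_\sigma^2=O(r^{-2\sigma})$. Therefore

$$
\int_0^T[\psi_t]_\sigma^2\,dt=O\Big(\sum_j2^{-j(1-2\sigma)}+n\ell^{1-2\sigma}\Big)=O(1). \tag{C1}
$$

The final bump is centered at $(\pm1,0)$ according to the parity of $z$, so a sampler computes parity with error at most $1/3$. By the symmetry of $V$, each query depends on at most one bit. The acceptance probability after $Q$ queries thus has degree at most $2Q$. Parity has approximate degree $n$ [17], so $Q\ge n/2$. Since $n$ was arbitrary, this proves (a).

(b) To make the bound uniform in time, we run many copies of the flow with staggered starting times. Let $b=d-2$, $\ell=2^{-b}$ and $n=\lfloor2^{(1-2\sigma)b}\rfloor$. Extend the flow of part (a) to be stationary outside $[0,T]$.

On the circle, fix two smooth nonnegative unit vectors, and two smooth cutoffs with disjoint supports, each equal to one near the support of the corresponding vector. Taking $b$-fold tensor products gives vectors $h_i(y)$ and cutoffs $\zeta_i(y)$ on $\mathbb T^b$, for $0\le i<2^b$. On $[0,T+1]$, the wavefunction and potential

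$$
2^{-b/2}\sum_ih_i(y)\,\psi_{t-i\ell}(x),\qquad\sum_i\zeta_i(y)\,V_{t-i\ell}(x)
$$

form a conservative flow. The potential and its time derivative are $O(1)$, and its gradient is $O(\sqrt d)$.

The $h_i$ have disjoint supports. Each $y$-coordinate therefore contributes $O(1)$ to the squared seminorm, and the $x$-coordinates contribute $\ell\sum_i[\psi_{t-i\ell}]_\sigma^2$. A stage of duration $\lambda\ge\ell$ contains at most $2\lambda/\ell$ of the times $t-i\ell$, and the stationary copies contribute $O(1)$ in total. This sum is thus $O(1)$, as in (C1).

The flow is therefore uniformly regular with $\Lambda^{2\sigma}=O(d)$. Each query still depends on at most one bit, and the final $x$-coordinates reveal the parity. Hence $Q\ge n/2=2^{\Omega(d)}$. ∎
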